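\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clq}{clq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Divergence and Worst-Case Rates of Accelerated Clique-based Projected Gradient Descent with Repeated Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the accelerated clique-based projected gradient descent (ACPGD) of Watanabe and Sakurama, which applies a distributed projection $p$ times after each gradient step. Its $O(1/k^2)$ bound is known for $p=1$. We show that the bound extends to no $p\ge2$, on any network with overlapping maximal cliques and agent dimension at least eight.
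First, for every $p\ge2$ and fixed step size $t\le1/L$, we construct an $L$-smooth strongly convex quadratic problem with conic constraints on which the ACPGD diverges exponentially from a suitable initial point. The growth exponent is at least of order $(tL)^2$ for $p=2$ and $tL$ for $p\ge3$.
Next, for small $tL$ and objectives bounded below, we prove that these exponents are the worst possible up to a factor $O(\log p)$.
Finally, we determine what tuning can recover on problems whose solution is also an unconstrained minimizer. With the best constant step size $t\le1/L$ and constant momentum in $[0,1]$, the asymptotic iteration complexity at condition number $\kappa$ has order $\kappa^{1/2}$, $\kappa^{2/3}$, and $\kappa$ for $p=1$, $p=2$, and $p\ge3$, respectively. With Nesterov's momentum and the best such step size for horizon $k$, the worst-case residuals are $k^{-2}$, $k^{-3/2}$, and $k^{-1}$ up to logarithmic factors.
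\end{abstract}

\end{frontmatter}

\section{Introduction}

In a large network, projecting onto the feasible set is a global operation that no agent can perform alone. A natural substitute is a local operator that moves a point toward the set and can be repeated when more accuracy is wanted. One expects additional repetitions to cost communication but otherwise to do no harm.

\cite{WS22} developed this idea for constraints attached to the maximal cliques of a graph. Their clique-based projected gradient descent (CPGD) follows each gradient step with $p$ applications of a local operator $T$. Its accelerated version (ACPGD) adds the momentum of \cite{Nes83} and \cite{BT09}. For $p=1$, they bounded a penalized objective residual of the ACPGD by $O(1/k^2)$. For $p>1$, they gave experiments with affine constraints, in which $p=50$ performs like the centralized method. Their later work treats clique-wise coupling by the ADMM and by three-operator splitting (\cite{WS23a,WS23b}). We know of neither a rate nor a counterexample for the ACPGD with $p\ge2$.

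Momentum is known to be fragile in other settings. \cite{SLB11} and \cite{DGN14} quantified the accumulation of oracle errors, and \cite{AR20} proved divergence under finite-sum sampling. \cite{GTD23} showed that every tuning of the heavy-ball method is either slow on quadratics or fails to converge on some smooth strongly convex function. For Nesterov's method with delayed gradients on quadratics, \citet[Theorem~3.12]{GRAB26} obtained lower bounds of order $\kappa^{2/3}$ for delay one and $\kappa$ for longer delays. The same exponents appear below, but these results do not cover the ACPGD. It uses exact and current gradients, repeats a single proximal operator, and keeps its $O(1/k^2)$ bound whenever the constraints are affine.

This paper determines the effect of $p\ge2$ and makes three contributions. They hold on every graph with overlapping maximal cliques, for agent dimension $d\ge8$ and fixed step sizes $t\le1/L$.
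(i) For every $p\ge2$ and $t$, the ACPGD can diverge exponentially, even when the solution is a fixed point of the iteration. The same example defeats every momentum sequence in $[0,1]$ that tends to one.
(ii) For small $tL$ and objectives bounded below, the worst growth exponent has order $(tL)^2$ for $p=2$, and order $tL$ up to $O(\log p)$ for $p\ge3$.
(iii) On strongly convex problems whose solution is an unconstrained minimizer, the best constant parameters give complexity $\Theta(\kappa^{2/3})$ for $p=2$ and $\Theta(\kappa)$ for $p\ge3$. Thus a second projection loses part of the acceleration, and a third loses all of it. A corresponding result holds for Nesterov's momentum without strong convexity, up to logarithms.

Our construction uses convex interpolation (see \cite{THG17}). From \cite{GTD23} we borrow rotationally symmetric counterexamples and the strategy of playing them against quadratics. Counterexamples with several rotation frequencies also occur in \cite{PT26}.

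Sections \ref{sec:pre} and \ref{sec:problem} fix the notation and the problem. Section \ref{sec:alg} recalls the algorithm and identifies operators that $T$ can realize. Section \ref{sec:div} presents (i) and (ii), Section \ref{sec:acc} presents (iii), and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. The imaginary unit is $\ii$, and $a^*$ is the conjugate transpose of $a$. We identify $\Cx^m$ with $\R^{2m}$, so that $\ip{a}{b}=\re(a^*b)$. For a proper closed convex function $\psi$, the point $\prox_\psi(y)$ minimizes $\psi(u)+\frac12\|u-y\|^2$. Equivalently, $u=\prox_\psi(y)$ if and only if $y-u\in\partial\psi(u)$. An \emph{absolute} constant depends on no parameter of the problem or the algorithm.

\subsection{Graph Theory}
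Let $G$ be an undirected graph on $\{1,\ldots,n\}$. Its maximal cliques are denoted by $\CC_l$, $l\in\clq(G)$, and $\clq_i(G)$ indexes those containing node $i$. For $x=(x_1,\ldots,x_n)\in\R^{nd}$, the vector $x_{\CC_l}$ collects the blocks $x_i\in\R^d$ with $i\in\CC_l$.

\section{Problem Statement}\label{sec:problem}
Given closed convex sets $\CD_l$, the agents solve
\begin{equation}\label{problem}
\min_{x\in\R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x\in\CD,
\end{equation}
where $\CD=\{x: x_{\CC_l}\in\CD_l\ \text{for all } l\in\clq(G)\}$. Two assumptions are in force throughout.

\begin{assum}
The function $f$ is convex and $L$-smooth, and \eqref{problem} has a solution $x_*$.
\end{assum}
\begin{assum}\label{as:G}
Some node of $G$ belongs to at least two maximal cliques, and $d\ge8$.
\end{assum}

Every connected graph that is not complete has such a node. Assumption \ref{as:G} is used only for the counterexamples and lower bounds. We set
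\[
\Delta=f(x_*)-\inf_{x\in\R^{nd}}f(x)
\]
and call the problem \emph{unbiased} if $\Delta=0$, that is, if $\nabla f(x_*)=0$.

\section{Repeated clique-based projection}\label{sec:alg}

\subsection{Algorithm description}
Let $P_l$ be the projection onto $\CD_l$ in the norm given by $\|y\|_l^2=\sum_{i\in\CC_l}\|y_i\|^2/|\clq_i(G)|$. The \emph{clique-based projection} $T$ has blocks
\[
T_i(x)=\frac1{|\clq_i(G)|}\sum_{l\in\clq_i(G)}[P_l(x_{\CC_l})]_i,
\]
where $[\cdot]_i$ selects the block of agent $i$. Put
\[
V(x)=\frac12\sum_{l\in\clq(G)}\|x_{\CC_l}-P_l(x_{\CC_l})\|_l^2 .
\]
The function $V$ is convex. By \citet[Propositions 1--3]{WS22}, it is $1$-smooth, it vanishes exactly on $\CD$, and $T(x)=x-\nabla V(x)$.

For $t\in(0,1/L]$, $\theta_k\in[0,1]$, and $\hat x(0)=x(0)=x_0$, consider
\begin{equation}\label{alg}
\begin{aligned}
x(k+1)&=T^p\big(\hat x(k)-t\nabla f(\hat x(k))\big),\\
\hat x(k+1)&=x(k+1)+\theta_k(x(k+1)-x(k)).
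\end{aligned}
\end{equation}
The CPGD has $\theta_k=0$. The ACPGD has $\theta_k=(\sigma_k-1)/\sigma_{k+1}$, where $\sigma_0=1$ and $\sigma_{k+1}=(1+\sqrt{1+4\sigma_k^2})/2$. With $\sigma_{-1}=0$, we have
\begin{equation}\label{eq:sigma}
\sigma_k^2-\sigma_k=\sigma_{k-1}^2,\qquad k/2\le\sigma_{k-1}\le k .
\end{equation}
Let $J=f+V/t$. Theorem 2 of \cite{WS22} states that the ACPGD with $p=1$ satisfies
\begin{equation}\label{eq:WS}
J(x(k))-J(x_*)\le\frac{2\|x_0-x_*\|^2}{tk^2}.
\end{equation}

\subsection{Discussion on the repeated projection}
In two cases \eqref{eq:WS} does hold for all $p$. If the maximal cliques are disjoint, then $T$ is the projection onto $\CD$ and $T^p=T$. If all $\CD_l$ are affine, then $T(x)=x_*+A(x-x_*)$ with $0\preceq A\preceq I$. Hence $T^p=I-\nabla V_p$ for the convex $1$-smooth function
\[
V_p(x)=\tfrac12\ip{x-x_*}{(I-A^p)(x-x_*)}\ge V(x),
\]
and the proof of \eqref{eq:WS} applies with $V_p$ in place of $V$. This covers the experiments of \cite{WS22}.

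For general constraints we use two descriptions of $T$. The first is an instance of a theorem of \cite{Mor65}.

\begin{prop}\label{prop:prox}
We have $T=\prox_\phi$ for a proper closed convex function $\phi$ with $\phi\ge V$ and $\phi=0$ on $\CD$.
\end{prop}
\begin{pf}
The function $W=\frac12\|\cdot\|^2-V$ is convex and $1$-smooth, so its conjugate $W^*$ is $1$-strongly convex. Thus
\[
\phi(u)=W^*(u)-\tfrac12\|u\|^2=\sup_y\{V(y)-\tfrac12\|y-u\|^2\}
\]
is convex. Since $T=\nabla W$, we have $y\in\partial W^*(T(y))$, which means $T=\prox_\phi$. Taking $y=u$ gives $\phi\ge V$. For $u\in\CD$, smoothness gives $V(y)\le\frac12\|y-u\|^2$, so $\phi(u)=0$. $\square$
\end{pf}

For the second, fix an agent $i$ with $|\clq_i(G)|\ge2$. Let $u\in\R^6$ denote the first six coordinates of $x_i$ and $s\in\R^2$ the next two. We regard $\R^6$ as the subspace of $\R^{nd}$ on which all coordinates other than $u$ vanish.

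\begin{prop}\label{prop:real}
Let $\rho:\R^6\to[0,\infty]$ be closed and convex with $\rho(0)=0$. There are closed convex sets $\CD_l$ with $0\in\CD$ such that $T(u)=\prox_{\rho^2/2}(u)$ for all $u\in\R^6$. They are cones if $\rho$ is positively homogeneous.
\end{prop}
\begin{pf}
Choose unit vectors $a_l\in\R^2$, $l\in\clq_i(G)$, with zero sum. For these $l$, define $\CD_l$ by the inequality $\rho(u)\le\ip{a_l}{s}$, and leave the other cliques unconstrained. The norm $\|\cdot\|_l$ gives equal weight to $u$ and $s$. For a given $u'$ with $\rho(u')<\infty$, the shortest admissible $s$ is $\rho(u')a_l$. Hence $P_l$ sends $(u,0)$ to $(u',\rho(u')a_l)$ with $u'=\prox_{\rho^2/2}(u)$, and changes no other coordinate. The average over $l$ is $(u',0)$. $\square$
\end{pf}

Any convex $L$-smooth function $f_0$ on $\R^6$ extends to an objective of the form \eqref{problem} by adding $L/2$ times the squared norm of the remaining coordinates. Started in $\R^6$, the iteration \eqref{alg} then stays in $\R^6$. A problem can therefore be specified by a pair $(f_0,\rho)$.

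\begin{exmp}\label{ex:bias}
For $p\ge2$, the iteration can stall with a positive residual. We display only the first two coordinates of $u$. Let $\rho(u)=\max\{u_1+u_2,0\}/\sqrt2$ if $u_1\le0$, and $\rho(u)=\infty$ otherwise. For $y=(15/2,3/2)$ we get $T(y)=(0,1)$ and
\[
\bar u:=T^p(y)=(-a,1-a),\qquad a=\tfrac12-2^{-p}\ge\tfrac14 .
\]
Take $f_0(u)=\frac L2\|u-\bar u\|^2+\frac1t\ip{\bar u-y}{u-\bar u}$. Then $\bar u-t\nabla f_0(\bar u)=y$, so \eqref{alg} started at $\bar u$ never moves. However, $f_0(\bar u)=0$, while the feasible point $0$ has $tf_0(0)\le\ip{y}{\bar u}\le-3/4$. Thus $J(x(k))-J(x_*)\ge3/(4t)$ for all $k$.
\end{exmp}

This stalling is a fixed-step bias and has nothing to do with momentum. It shows that a residual bound for $p\ge2$ must either contain a bias term or restrict the problem class. Our lower bounds below use only unbiased problems, so they isolate the effect of momentum.

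\section{Divergence Analysis}\label{sec:div}
Write
\[
\tau=tL\in(0,1],\qquad
\nu=\begin{cases}\tau^2,&p=2,\\ \tau,&p\ge3.\end{cases}
\]
The next lemma is the core of the paper. It provides a plane on which the nonlinear update is exactly a scaled rotation.

\begin{lem}\label{lem:rot}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $p\ge2$, $t\in(0,1/L]$, and $\delta=c_0\nu$. Then there is an unbiased problem with $x_*=0$ such that:
\begin{itemize}
\item[a)] The sets $\CD_l$ are closed convex cones, and $f$ is quadratic, $L$-smooth, and $\delta/(2t)$-strongly convex.
\item[b)] On a two-dimensional subspace of $\R^{nd}$, identified isometrically with $\Cx$,
\[
f(\zeta)=\frac{\delta|\zeta|^2}{2t},\qquad
T^p(\zeta-t\nabla f(\zeta))=\frac{\zeta}{1+\omega^2}.
\]
Here $\omega\in\Cx$ satisfies $0<|\omega|<1$, $|1+\ii\omega|\le1-\delta$, and $|1-\ii\omega|\ge1$.
\end{itemize}
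\end{lem}
\begin{pf}
The construction is given in Appendix \ref{app:A}. $\square$
\end{pf}

The idea is that a composition of gradient maps can rotate a point by an angle proportional to the area enclosed by the intermediate points. This resembles the geometric phase of \cite{Pan56}. An auxiliary complex coordinate that spins $N$ times faster contributes $N$ times its area. That coordinate must start and end at zero, so it traces a closed polygon with $p$ sides. Such a polygon can have nonzero area only if $p\ge3$, which is why $p=2$ is special.

We can now state the first main result.

\begin{thm}\label{thm:div}
Let $p\ge2$ and $t\in(0,1/L]$. Run \eqref{alg} on the problem of Lemma \ref{lem:rot} from a unit vector $x_0$ of the subspace in Lemma \ref{lem:rot}b.
\begin{itemize}
\item[a)] For any sequence $\theta_k\in[0,1]$ and all $k\ge1$,
\begin{equation}\label{eq:growth}
\|x(k)\|\ge\frac{\delta}{2(1-\delta)^k}\prod_{j=0}^{k-2}\max\{\theta_j,\delta/2\}.
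\end{equation}
In particular, $x(k)$ diverges exponentially whenever $\liminf_k\theta_k>1-\delta$.
\item[b)] The ACPGD satisfies, for all $k\ge1$,
\begin{equation}\label{eq:lower}
J(x(k))-J(x_*)\ge f(x(k))-f(x_*)\ge\frac{\delta^5e^{2\delta k}}{32\,t\,k^6}.
\end{equation}
\end{itemize}
\end{thm}
\begin{pf}
a) The iterates stay in the subspace, and we denote them by $\zeta_k\in\Cx$. Put $v_0=0$, $\theta_{-1}=1$, and $v_k=(\zeta_{k-1}-\zeta_k)/(\ii\omega)$ for $k\ge1$. Then
\begin{align*}
(1+\omega^2)\zeta_{k+1}&=\zeta_k-\ii\omega\theta_{k-1}v_k,\\
(1+\omega^2)v_{k+1}&=\theta_{k-1}v_k-\ii\omega\zeta_k .
\end{align*}
Adding and subtracting gives
\begin{equation}\label{eq:pm}
\zeta_{k+1}\pm v_{k+1}=\frac{\zeta_k\pm\theta_{k-1}v_k}{1\pm\ii\omega}.
\end{equation}
We claim that
\begin{equation}\label{eq:inv}
\re(\bar\zeta_kv_k)\ge0,\qquad|\zeta_k|\ge\tfrac\delta2|\zeta_k+v_k|.
\end{equation}
This holds for $k=0$. If it holds for $k$, then $|\zeta_k-\theta_{k-1}v_k|\le|\zeta_k+\theta_{k-1}v_k|$. By \eqref{eq:pm},
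\[
|\zeta_{k+1}-v_{k+1}|\le(1-\delta)|\zeta_{k+1}+v_{k+1}|,
\]
which implies \eqref{eq:inv} for $k+1$.

By the first part of \eqref{eq:inv}, $|\zeta_k+\theta v_k|\ge\max\{\theta|\zeta_k+v_k|,|\zeta_k|\}$ for $\theta\in[0,1]$. Therefore
\[
|\zeta_{k+1}+v_{k+1}|\ge\frac{\max\{\theta_{k-1},\delta/2\}}{1-\delta}\,|\zeta_k+v_k|.
\]
Iterating this and using \eqref{eq:inv} proves \eqref{eq:growth}.

b) Here $\theta_0=0$, and $\theta_j=\sigma_{j-1}^2/(\sigma_j\sigma_{j+1})$ by \eqref{eq:sigma}. For $k\ge2$, telescoping gives $\prod_{j=1}^{k-2}\theta_j=\sigma_1/(\sigma_{k-2}^2\sigma_{k-1})\ge k^{-3}$. Hence $|\zeta_k|\ge\delta^2e^{\delta k}/(4k^3)$ for all $k\ge1$. The formula for $f$ in Lemma \ref{lem:rot}b yields \eqref{eq:lower}. $\square$
\end{pf}

Since $c_0$ is independent of $p$, more projections do not weaken the lower bound. For $p\ge3$, the condition number of $f$ is at most the absolute constant $2/c_0$.

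The second main result is a converse. Let
\[
\Lambda_p=\sum_{j=1}^p\frac1{j-1/2}\le2+\log p,\qquad
\beta=\begin{cases}6\tau^2,&p=2,\\ \Lambda_p\tau,&p\ge3.\end{cases}
\]

\begin{thm}\label{thm:up}
Let $p\ge2$, $\tau\le1/(3\Lambda_p)$, and $\Delta<\infty$. Put $\Gamma_k=(1-\tau)^{-1}(1-\beta)^{-k}$. For every $x_0$ and $k\ge1$, the ACPGD satisfies
\begin{equation}\label{eq:upper}
J(x(k))-J(x_*)\le\Gamma_k\frac{2\|x_0-x_*\|^2}{tk^2}+(\Gamma_k-1)\Delta .
\end{equation}
\end{thm}
\begin{pf}
This is proved in Appendices \ref{app:B1} and \ref{app:B2}. $\square$
\end{pf}

Under these hypotheses, the worst exponential growth rate of the residual is $\Theta(\tau^2)$ for $p=2$. For $p\ge3$, it lies between absolute multiples of $\tau$ and $\tau\log p$.

\section{Limits of Nesterov's Acceleration}\label{sec:acc}
One can delay divergence by shrinking the step size, or prevent it by keeping the momentum away from one. We now determine how much acceleration each remedy retains.

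For the ACPGD stopped at iteration $k$, define
\[
W_p(k)=\inf_{t\in(0,1/L]}\ \sup\ \frac{J(x(k))-J(x_*)}{L\|x_0-x_*\|^2},
\]
where the supremum runs over unbiased problems on $G$, their solutions $x_*$, and $x_0\ne x_*$. For \eqref{alg} with $\theta_k\equiv\theta$, define
\[
\varrho_p(\kappa)=\inf_{\substack{t\in(0,1/L]\\ \theta\in[0,1]}}\ \sup\ \limsup_{k\to\infty}\|x(k)-x_*\|^{1/k},
\]
where the supremum is further restricted to $L/\kappa$-strongly convex $f$. The asymptotic iteration complexity is measured by $1/(1-\varrho_p(\kappa))$.

\begin{thm}\label{thm:rates}
There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[a)] For all $\kappa\ge1$, we have $c\kappa^{-a_p}\le1-\varrho_p(\kappa)\le C\kappa^{-a_p}$, where
\[
a_1=\tfrac12,\qquad a_2=\tfrac23,\qquad a_p=1\quad(p\ge3).
\]
\item[b)] For all $k\ge2$, we have $ck^{-2}\le W_1(k)\le2k^{-2}$ and
\begin{align*}
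\frac{c}{k^{3/2}\sqrt{\log k}}&\le W_2(k)\le\frac{C}{k^{3/2}},\\
\frac{c}{k\log k}&\le W_p(k)\le\frac{C\log p}{k}\quad(p\ge3).
\end{align*}
\end{itemize}
\end{thm}
\begin{pf}
This is proved in Appendices \ref{app:B1} and \ref{app:B3}. $\square$
\end{pf}

The case $p=1$ is classical and is listed for comparison. For $p=2$, the order in a) is attained by $t=\kappa^{-1/3}/(9L)$ and $\theta=(1-\kappa^{-2/3}/6)^2$. For $p\ge3$, it is attained by the CPGD, which has no momentum.

\section{Conclusion}\label{sec:con}
We showed that $p=1$ is necessary for the $O(1/k^2)$ guarantee of the ACPGD under general convex constraints on overlapping cliques with $d\ge8$. On unbiased strongly convex problems, the best constant tuning has complexity of order $\kappa^{2/3}$ with two projections and $\kappa$ with three or more. The divergent problem depends on $p$ and $t$, and the constant $c_0$ is small and unoptimized, so these are worst-case statements. We have not removed the logarithms in Theorem \ref{thm:rates}b, nor determined the best rates with varying step sizes or restarts.

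\appendix
\section{Proof of Lemma \ref{lem:rot}}\label{app:A}

\subsection{Preliminaries}
We construct a pair $(f_0,\rho)$ on $\R^6=\Cx^3$. In this appendix, $O(X)$ is a real or complex quantity whose modulus is at most $X$ times an absolute constant. The implied constants do not depend on $\epsilon\in(0,1/2)$, which is taken small enough for the finitely many requirements below. We set $c_0=\epsilon^3$.

Let $N=1$ if $p=2$, and $N=\lfloor\tau^{-1/2}\rfloor$ if $p\ge3$. Put $\delta=\epsilon^3\nu$ and $\eta=\sqrt{\epsilon\tau\delta}$. Since $\nu\le\tau$ and $N^2\tau\le1$,
\begin{equation}\label{eq:par}
\delta\le\eta,\qquad N^2\eta^2\le\epsilon\delta,\qquad N\delta\le\epsilon .
\end{equation}
We also have $N\tau\ge\sqrt\nu/2$. Let $K=\mathrm{diag}(1,1,N)$ and, for $|z|=1$, let $R_z=\mathrm{diag}(z,z,z^N)$.

For $p=2$, put $e_1=(0,2-\ii,0)$ and $e_2=(0,1,0)$. For $p\ge3$, put
\[
e_j=\tfrac1p\big(0,\ 6-3j/p,\ \exp(2\pi\ii j/p)\big),\qquad1\le j\le p .
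\]
In both cases the third coordinate of $\sum_je_j$ is zero, $\|e_j\|\le7/p$, and for $2\le l,j\le p$,
\begin{equation}\label{eq:temp}
\|e_{l-1}-e_l\|\le7/p^2,\qquad\ip{e_{l-1}-e_l}{e_j}\ge2/p^3 .
\end{equation}
For $p\ge3$, these follow from $9+4\pi^2<49$ and $9-2\pi>2$. Moreover,
\begin{equation}\label{eq:area}
S:=\sum_{l<j}\im(e_l^*Ke_j)\ge N/11 .
\end{equation}
Indeed, $S=1$ for $p=2$, while for $p\ge3$,
\[
S=\frac N{p^2}\sum_{j=1}^{p-1}(p-j)\sin\frac{2\pi j}p=\frac N{2p}\cot\frac\pi p\ge\frac N{6\sqrt3}.
\]

\subsection{Proof}
\emph{Step 1: the intermediate points.}
Start from $y_p=(1,0,0)$ and $r_p=\sqrt{\delta/p}$, and put $m=\eta^2/(2p^3r_p)$. Let $\xi_j$ denote the first coordinate of $y_j$. For $j=p,\ldots,1$, define $\alpha_j\in\Cx$, $g_j$, $y_{j-1}$, and $r_{j-1}$ by
\begin{align}
\bar\alpha_j\xi_j&=r_j^2-\eta\re(e_j^*y_j)-\ii\eta\im(e_j^*Ky_j),\label{eq:alpha}\\
g_j&=(\alpha_j,0,0)+\eta e_j,\qquad y_{j-1}=y_j+g_j,\notag\\
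r_{j-1}&=r_j+\|g_j\|^2/r_j+m.\label{eq:r}
\end{align}
Equation \eqref{eq:alpha} is equivalent to
\begin{equation}\label{eq:diag}
\ip{g_j}{y_j}=r_j^2,\qquad\im(g_j^*Ky_j)=0 .
\end{equation}

We check that the recursion is well defined. The last two coordinates of $y_j$ are those of $\eta\sum_{l>j}e_l$, which has norm at most $7\eta$. Suppose that $|\xi_l-1|\le1/2$ and $r_p\le r_l\le2r_p$ for all $l\ge j$. For these $l$, \eqref{eq:par} and \eqref{eq:alpha} give
\[
\bar\alpha_l\xi_l=r_l^2+O(N\eta^2/p)=r_l^2+O(\epsilon\delta/p).
\]
Hence $\alpha_l=O(\delta/p)$ and
\begin{equation}\label{eq:est1}
\begin{gathered}
\|g_l\|=O(\eta/p),\\
0\le r_{l-1}-r_l=O\big(\eta^2/(p^2r_p)\big)=O(\epsilon r_p/p).
\end{gathered}
\end{equation}
Summing over $l\ge j$ closes the induction for small $\epsilon$. It also shows that, for all indices,
\begin{equation}\label{eq:est2}
\begin{gathered}
\xi_j=1+O(\delta),\qquad r_j=r_p(1+O(\epsilon)),\\
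\alpha_j=(\delta/p)(1+O(\epsilon)).
\end{gathered}
\end{equation}
By \eqref{eq:temp} and \eqref{eq:est1}, the right side of \eqref{eq:alpha} changes by $O(N\eta^2/p^2)$ between consecutive indices. Since
\[
(\bar\alpha_{j-1}-\bar\alpha_j)\xi_{j-1}=\bar\alpha_{j-1}\xi_{j-1}-\bar\alpha_j\xi_j-|\alpha_j|^2
\]
and $\delta\le\eta$, we obtain
\begin{equation}\label{eq:est3}
\alpha_{j-1}-\alpha_j=O(N\eta^2/p^2)\qquad(2\le j\le p).
\end{equation}

\emph{Step 2: interpolation inequalities with a margin.}
Put $h_j=g_j/r_j$. For $2\le l,j\le p$, the estimates \eqref{eq:temp} and \eqref{eq:est1}--\eqref{eq:est3} give
\begin{align*}
&r_{l-1}\ip{h_{l-1}-h_l}{g_j}\\
&\quad=\ip{g_{l-1}-g_l}{g_j}-\frac{r_{l-1}-r_l}{r_l}\ip{g_l}{g_j}\\
&\quad\ge\big(2-O(N\delta)-O(\epsilon)\big)\eta^2/p^3 .
\end{align*}
Thus $\ip{h_{l-1}-h_l}{g_j}\ge2m$ for small $\epsilon$.

For $1\le l,j\le p$, let $s_{l,j}=r_j-\ip{h_l}{y_j}$. Then $s_{l,l}=0$ by \eqref{eq:diag}, and \eqref{eq:r} gives
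\[
s_{l,j-1}-s_{l,j}=m+\ip{h_j-h_l}{g_j}\qquad(2\le j\le p).
\]
The right side is at least $m(2(l-j)+1)$ if $j\le l$. It is at most $-m(2(j-l)-1)$ if $j>l$. Summing outward from $j=l$ yields $s_{l,j}\ge m(l-j)^2$. As $r_l\ge r_p$, it follows that
\begin{equation}\label{eq:margin}
\ip{g_l}{y_j}\le r_lr_j-\frac{\eta^2(l-j)^2}{2p^3}.
\end{equation}

\emph{Step 3: rotations.}
Fix $1\le l,j\le p$. Let $A=g_l^*Ky_j$, and let $B$ be the contribution of the third coordinate to $g_l^*y_j$. For $|z|=1$,
\[
g_l^*(R_zy_j-y_j)=A(z-1)+B\big(z^N-1-N(z-1)\big).
\]
The last bracket equals $(z-1)\sum_{a=0}^{N-1}(z^a-1)$, so its modulus is at most $N^2|z-1|^2/2$. By \eqref{eq:par} and \eqref{eq:diag}--\eqref{eq:est2},
\begin{gather*}
N^2B=O(\epsilon\delta/p),\qquad\re A=(\delta/p)(1+O(\epsilon)),\\
\im A=\im\big(g_l^*K(y_j-y_l)\big)=O(N\eta^2|l-j|/p^2).
\end{gather*}
Using $\re(z-1)=-|z-1|^2/2$, we get, for small $\epsilon$,
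\begin{align*}
\ip{g_l}{R_zy_j-y_j}&\le-\frac\delta{4p}|z-1|^2+|\im A|\,|z-1|\\
&\le\frac p\delta(\im A)^2=O\Big(\frac{\epsilon\eta^2(l-j)^2}{p^3}\Big).
\end{align*}
The margin in \eqref{eq:margin} absorbs this term. Hence
\begin{equation}\label{eq:interp}
\ip{h_l}{R_zy_j}\le r_j\qquad(1\le l,j\le p,\ |z|=1).
\end{equation}

\emph{Step 4: the constraints.}
Define
\[
\rho(u)=\max_{1\le l\le p,\ |z|=1}\ip{h_l}{R_zu}.
\]
This function is finite, convex, positively homogeneous, and invariant under every $R_z$. It is nonnegative because $R_zu$ has mean zero over the circle.

By \eqref{eq:diag} and \eqref{eq:interp}, $\rho(y_j)=r_j$ and $h_j\in\partial\rho(y_j)$ for $1\le j\le p$. Hence $g_j\in\partial(\rho^2/2)(y_j)$. With the cones of Proposition \ref{prop:real}, this means $T(y_{j-1})=y_j$. On $\Cx^3$, the operator $T=\prox_{\rho^2/2}$ commutes with $R_z$ and with nonnegative scalings. Both $y_0$ and $y_p$ have third coordinate zero, so $R_z$ acts on them as multiplication by $z$. Therefore
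\begin{equation}\label{eq:Tp}
T^p(\zeta y_0)=\zeta y_p\qquad\text{for all }\zeta\in\Cx .
\end{equation}

\emph{Step 5: the objective.}
Write $y_0=(\xi_0,b,0)$, where $|b|\le7\eta$. By \eqref{eq:est2}, $\xi_0=1+\delta(1+O(\epsilon))$, so $\chi=(1-\delta)/\xi_0$ satisfies $|\chi|\le1$. Define
\[
f_0(u)=\frac{u^*Hu}{2t},\qquad
H=\begin{pmatrix}\delta&-\overline{\chi b}&0\\-\chi b&\tau/2&0\\0&0&\tau/2\end{pmatrix}.
\]
For small $\epsilon$ we have $|\chi b|^2\le49\epsilon\tau\delta\le\tau\delta/8$. Thus $H$ lies between $1/2$ and $3/2$ times its diagonal part in the semidefinite order. Since $\delta\le\tau/2$, this gives $\frac\delta2I\preceq H\preceq\tau I$, proving a). The minimizer $0$ is feasible, so the problem is unbiased.

Since $(I-H)y_p=\chi y_0$, equation \eqref{eq:Tp} shows that the update sends $\zeta y_p$ to $\chi\zeta y_p$. Also, $f_0(\zeta y_p)=\delta|\zeta|^2/(2t)$. We take $\Cx y_p$ as the subspace in b).

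\emph{Step 6: the angle of rotation.}
By \eqref{eq:diag} and $y_l-y_p=\sum_{j>l}g_j$,
\begin{align*}
\im\xi_0&=\sum_l\im\big((y_p-y_l)^*Kg_l\big)=\sum_{l<j}\im(g_l^*Kg_j)\\
&=\eta^2S+\sum_{l<j}\im\big(\bar\alpha_l(\alpha_j-\alpha_l)\big).
\end{align*}
The last sum is $O(N\eta^2\delta)$ by \eqref{eq:est2} and \eqref{eq:est3}. Hence $\im\xi_0\ge N\eta^2/12$ by \eqref{eq:area}.

Let $\omega$ be the square root with positive real part of
\[
\chi^{-1}-1=\frac{\xi_0-1+\delta}{1-\delta}=2\delta(1+O(\epsilon)).
\]
For small $\epsilon$, we have $0<|\omega|\le2\sqrt\delta<1$ and
\[
\im\omega=\frac{\im(\omega^2)}{2\re\omega}\ge\frac{N\eta^2}{48\sqrt\delta}
=\frac{\epsilon N\tau\sqrt\delta}{48}\ge\frac{\delta}{96\sqrt\epsilon}\ge3\delta .
\]
It follows that $|1+\ii\omega|^2=1-2\im\omega+|\omega|^2\le1-2\delta\le(1-\delta)^2$ and $|1-\ii\omega|\ge1$. This proves b). $\square$

\section{Proofs of Theorems \ref{thm:up} and \ref{thm:rates}}

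\subsection{Supporting lemma}\label{app:B1}
Assume $\Delta<\infty$ and put $F=t(f-\inf f)$. This function is nonnegative, convex, and $\tau$-smooth, so $\|\nabla F\|^2\le2\tau F$. Set $\beta=0$ for $p=1$. The following lemma replaces the basic proximal gradient inequality of \citet[Lemma 2.3]{BT09}.

\begin{lem}\label{lem:step}
Let $p=1$, or let $p\ge2$ and $\tau\le1/(3\Lambda_p)$. There is a convex function $\Phi\ge(1-\tau)(F+V)$ with $\Phi(x_*)\le t\Delta$ such that, for all $\hat x,z$ and $x^+=T^p(\hat x-\nabla F(\hat x))$,
\begin{equation}\label{eq:step}
(1-\beta)\Phi(x^+)+\tfrac12\|x^+-z\|^2\le\Phi(z)+\tfrac12\|\hat x-z\|^2 .
\end{equation}
If $f$ is $L/\kappa$-strongly convex, then $\Phi$ is $\tau/(2\kappa)$-strongly convex.
\end{lem}
\begin{pf}
Let $y_0=\hat x-\nabla F(\hat x)$, $y_j=T(y_{j-1})$, and $g_j=y_{j-1}-y_j$. Proposition \ref{prop:prox} gives $g_j\in\partial\phi(y_j)$. Put
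\[
g=\sum_{j=1}^pg_j,\qquad v=\hat x-x^+=\nabla F(\hat x)+g,
\]
and $Q=\|\nabla F(x^+)\|$. Since $I-\nabla F$ is nonexpansive, $\|g+\nabla F(x^+)\|\le\|v\|$, and hence $\|g\|\le\|v\|+Q$. Convexity and smoothness give, for all $y,z$,
\begin{equation}\label{eq:F}
F(y)\le F(z)+\ip{\nabla F(\hat x)}{y-z}+\tfrac\tau2\|y-\hat x\|^2 .
\end{equation}
We also use the identity
\begin{equation}\label{eq:id}
2\ip{v}{x^+-z}=\|\hat x-z\|^2-\|x^+-z\|^2-\|v\|^2 .
\end{equation}

Sum the inequalities $\phi(y_j)\le\phi(z)+\ip{g_j}{y_j-z}$ over $1\le j\le p$. Using $y_j=x^++\sum_{l>j}g_l$ and $\phi(y_{j-1})\ge\phi(y_j)+\|g_j\|^2$, we obtain
\begin{align*}
p\phi(x^+)\le{}&p\phi(z)+\ip{g}{x^+-z}\\
&+\tfrac12\|g\|^2-\textstyle\sum_j(j-\tfrac12)\|g_j\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the last sum is at least $\|g\|^2/\Lambda_p$. Add \eqref{eq:F} with $y=x^+$ and apply \eqref{eq:id}. This proves the case $a=1$ of
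\begin{equation}\label{eq:Ea}
\Phi_a(x^+)+\tfrac12\|x^+-z\|^2\le\Phi_a(z)+\tfrac12\|\hat x-z\|^2+E_a,
\end{equation}
where $\Phi_1=F+p\phi$ and
\[
2E_1=(1-2/\Lambda_p)(\|v\|+Q)^2-(1-\tau)\|v\|^2 .
\]
For $p=1$, we have $\Lambda_1=2$ and $E_1\le0$. For $p\ge3$, use $\tau\le1/\Lambda_p$ and maximize over $\|v\|$ to get
\[
2E_1\le\Lambda_p(1-2/\Lambda_p)(1-1/\Lambda_p)Q^2\le2\Lambda_p\tau F(x^+).
\]
In both cases $\Phi=\Phi_1$ has all the stated properties.

Now let $p=2$, so that $\Lambda_2=8/3$ and $\tau\le1/8$. We introduce a second convex function,
\[
\Phi_2(x)=\phi(x)+\min_w\{(F+\phi)(x+w)+\tfrac12\|w\|^2\}.
\]
Since $y_1=x^++g_2$, every $w$ satisfies
\begin{align*}
F(y_1)&\le F(z+w)+\ip{\nabla F(\hat x)}{y_1-z-w}\\
&\qquad+\tfrac\tau2\|v-g_2\|^2,\\
\phi(y_1)&\le\phi(z+w)+\ip{g_1}{y_1-z-w},\\
\phi(x^+)&\le\phi(z)+\ip{g_2}{x^+-z},\\
\tfrac12\|g_2\|^2&=\tfrac12\|w\|^2+\ip{g_2}{g_2-w}-\tfrac12\|g_2-w\|^2 .
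\end{align*}
The left sides sum to at least $\Phi_2(x^+)$. The inner products sum to $\ip{v}{x^+-z}+\ip{v}{g_2-w}$, and
\[
\ip{v}{g_2-w}-\tfrac12\|g_2-w\|^2\le\tfrac12\|v\|^2 .
\]
Applying \eqref{eq:id} and minimizing over $w$ proves \eqref{eq:Ea} for $a=2$, with $E_2=\frac\tau2\|v-g_2\|^2$.

Monotonicity of $\partial\phi$ gives $\ip{g_1-g_2}{g_2}\ge0$, so $\|g_2\|\le\|g\|/2$. Consequently,
\begin{align*}
E_2&\le\tfrac\tau8(3\|v\|+Q)^2\le\tfrac\tau2(3\|v\|^2+Q^2),\\
E_1&\le\tfrac18(\|v\|+Q)^2-\tfrac7{16}\|v\|^2\le\tfrac14Q^2-\tfrac3{16}\|v\|^2 .
\end{align*}
Take $\Phi=8\tau\Phi_1+(1-8\tau)\Phi_2$ on the domain of $\phi$, and $\Phi=\infty$ elsewhere. Linearizing $F$ in the definition of $\Phi_2$ gives
\[
\Phi_2\ge\phi+F-\tfrac12\|\nabla F\|^2\ge V+(1-\tau)F,
\]
and the choice $w=0$ gives $\Phi_2(x_*)\le t\Delta$. The same two bounds hold for $\Phi_1$, and hence for $\Phi$. Moreover,
\[
8\tau E_1+(1-8\tau)E_2\le\tfrac52\tau Q^2\le5\tau^2F(x^+)\le6\tau^2\Phi(x^+),
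\]
which proves \eqref{eq:step}. Finally, the Moreau envelope of a $\mu$-strongly convex function is $\mu/(1+\mu)$-strongly convex. Taking $\mu=\tau/\kappa\le1$ gives the last assertion. $\square$
\end{pf}

\subsection{Proof of Theorem \ref{thm:up}}\label{app:B2}
We use the potential argument of \cite{BT09}. Put
\begin{align*}
w_k&=\sigma_k\hat x(k)-(\sigma_k-1)x(k)-x_*,\\
U_k&=\sigma_{k-1}^2\Phi(x(k))+\tfrac12\|w_k\|^2,
\end{align*}
with $U_0=\frac12\|x_0-x_*\|^2$. For $z=(1-1/\sigma_k)x(k)+x_*/\sigma_k$, we have $\sigma_k(\hat x(k)-z)=w_k$ and $\sigma_k(x(k+1)-z)=w_{k+1}$. Multiply \eqref{eq:step} by $\sigma_k^2$ and use \eqref{eq:sigma} and the convexity of $\Phi$. This gives
\[
(1-\beta)U_{k+1}\le U_k+\sigma_kt\Delta .
\]
Since $\sum_{j=0}^{k-1}\sigma_j=\sigma_{k-1}^2$, it follows that $U_k\le(1-\beta)^{-k}(U_0+\sigma_{k-1}^2t\Delta)$. On the other hand,
\[
U_k\ge\sigma_{k-1}^2(1-\tau)\,t\,\big(J(x(k))-J(x_*)+\Delta\big).
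\]
Combining these with $\sigma_{k-1}\ge k/2$ proves \eqref{eq:upper}. $\square$

\subsection{Proof of Theorem \ref{thm:rates}}\label{app:B3}
Besides the problem of Lemma \ref{lem:rot}, we use the unconstrained problem $f(x)=\lambda\|x\|^2/(2t)$ with $0<\lambda\le\tau$. On it $x(j)=\zeta_jx_0$, where $\zeta_{-1}=\zeta_0=1$ and
\begin{equation}\label{eq:quad}
\zeta_{j+1}=(1-\lambda)\big(\zeta_j+\theta_{j-1}(\zeta_j-\zeta_{j-1})\big).
\end{equation}

a) \emph{Lower bounds on $\varrho_p$.}
Fix $(t,\theta)$, and let $r$ be the supremum in the definition of $\varrho_p(\kappa)$. We may assume $r<1$. Take $\lambda=\tau/\kappa$. The characteristic roots $z_1,z_2$ of \eqref{eq:quad} satisfy
\[
(1-z_1)(1-z_2)=\lambda,\qquad z_1z_2=(1-\lambda)\theta .
\]
Since $\zeta_j-z_2\zeta_{j-1}=z_1^j(1-z_2)$ and $z_2\ne1$, we have $|z_1|\le r$. Likewise $|z_2|\le r$. Hence $(1-r)^2\le\lambda$ and
\[
1-\theta\le1-z_1z_2\le|1-z_1|+|1-z_2|\le\frac{2\lambda}{1-r}.
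\]
The first of these bounds settles $p=1$.

For $p\ge2$, we claim that $1-r\le2\lambda/\delta$. This is trivial if $\lambda>\delta/2$. Otherwise the problem of Lemma \ref{lem:rot} is $L/\kappa$-strongly convex, so \eqref{eq:growth} and $r<1$ force $1-\theta>\delta$. The claim follows.

For $p\ge3$, the claim reads $1-r\le2/(c_0\kappa)$. For $p=2$, multiplying it by $(1-r)^2\le\lambda$ gives
\[
(1-r)^3\le2\lambda^2/\delta=2/(c_0\kappa^2).
\]

\emph{Upper bounds on $\varrho_p$.}
Translate so that $x_*=0$. For $p\ge3$, take $\theta=0$ and $\tau=1$. The gradient step contracts the norm by the factor $1-1/\kappa$, and $T$ is nonexpansive with $T(0)=0$. Thus $\varrho_p(\kappa)\le1-1/\kappa$.

Take $\tau=1$ for $p=1$, and $\tau=\kappa^{-1/3}/9$ for $p=2$. Put $a=\frac12\sqrt{\tau/\kappa}\le\frac12$ and $\theta=(1-a)^2$. In both cases Lemma \ref{lem:step} applies with $\beta\le a/2$. The function $\Phi$ is $2a^2$-strongly convex with minimum $\Phi(0)=0$.

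For $k\ge1$, let $w_k=x(k)-(1-a)x(k-1)$ and $z=(1-a)x(k)$. Then $x(k+1)-z=w_{k+1}$ and $\hat x(k)-z=(1-a)w_k+a^2x(k)$. Therefore
\begin{align*}
\|\hat x(k)-z\|^2&\le(1-a)\|w_k\|^2+a^3\|x(k)\|^2,\\
\Phi(z)&\le(1-a)\Phi(x(k))-\tfrac12a^3\|x(k)\|^2 .
\end{align*}
By \eqref{eq:step}, the quantity $U_k=\Phi(x(k))+\frac12\|w_k\|^2$ is finite and satisfies
\[
U_{k+1}\le\frac{1-a}{1-\beta}\,U_k\le(1-a/2)U_k .
\]
Since $U_k\ge a^2\|x(k)\|^2$, we obtain $\varrho_p(\kappa)\le1-a/4$. Here $a=\kappa^{-1/2}/2$ for $p=1$ and $a=\kappa^{-2/3}/6$ for $p=2$.

b) The upper bound for $p=1$ is \eqref{eq:WS}. The others follow from Theorem \ref{thm:up} with $\Delta=0$. Take $\tau=1/(8\sqrt k)$ for $p=2$ and $\tau=1/(3\Lambda_pk)$ for $p\ge3$. In both cases $\Gamma_k$ is bounded by an absolute constant.

For the lower bounds, fix $t$ and let $M$ be the supremum in the definition of $W_p(k)$. Take $\lambda=\min\{\tau,1/(2k^2)\}$ in \eqref{eq:quad}, which can be written as
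\[
\zeta_j-\zeta_{j+1}=\lambda\zeta_j+(1-\lambda)\theta_{j-1}(\zeta_{j-1}-\zeta_j).
\]
Induction gives $0\le\zeta_{j-1}-\zeta_j\le j\lambda$ and $1/2\le\zeta_j\le1$ for $0\le j\le k$. Hence
\begin{equation}\label{eq:slow}
M\ge\frac\lambda{8\tau}=\frac18\min\Big\{1,\frac1{2\tau k^2}\Big\},
\end{equation}
which settles $p=1$.

Let $p\ge2$. If $\delta k\ge6\log k$, then $\delta\ge1/k$, and \eqref{eq:lower} gives $M\ge1/32$. Otherwise $\nu<6\log k/(c_0k)$. Substituting $\tau=\sqrt\nu$ for $p=2$, and $\tau=\nu$ for $p\ge3$, into \eqref{eq:slow} gives the stated bounds. $\square$

\begin{thebibliography}{99}

\bibitem[Assran and Rabbat(2020)]{AR20}
M.~Assran and M.~Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. In \emph{Proc.\ ICML}, 2020.

\bibitem[Beck and Teboulle(2009)]{BT09}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J.\ Imaging Sci.}, 2(1):183--202, 2009.

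\bibitem[Devolder et~al.(2014)]{DGN14}
O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math.\ Program.}, 146:37--75, 2014.

\bibitem[Goujaud et~al.(2023)]{GTD23}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[G\"urb\"uzbalaban et~al.(2026)]{GRAB26}
M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

\bibitem[Moreau(1965)]{Mor65}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull.\ Soc.\ Math.\ France}, 93:273--299, 1965.

\bibitem[Nesterov(1983)]{Nes83}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Dokl.\ Akad.\ Nauk SSSR}, 269:543--547, 1983.

\bibitem[Pancharatnam(1956)]{Pan56}
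S.~Pancharatnam. Generalized theory of interference, and its applications. \emph{Proc.\ Indian Acad.\ Sci.\ A}, 44:247--262, 1956.

\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{PT26}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

\bibitem[Schmidt et~al.(2011)]{SLB11}
M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Proc.\ NIPS}, 2011.

\bibitem[Taylor et~al.(2017)]{THG17}
A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math.\ Program.}, 161:307--345, 2017.

\bibitem[Watanabe and Sakurama(2022)]{WS22}
Y.~Watanabe and K.~Sakurama. Accelerated distributed projected gradient descent for convex optimization with clique-wise coupled constraints. arXiv:2211.06284, 2022.

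\bibitem[Watanabe and Sakurama(2023a)]{WS23a}
Y.~Watanabe and K.~Sakurama. Distributed optimization of clique-wise coupled problems. arXiv:2304.10904, 2023.

\bibitem[Watanabe and Sakurama(2023b)]{WS23b}
Y.~Watanabe and K.~Sakurama. Distributed optimization of clique-wise coupled problems via three-operator splitting. arXiv:2310.18625, 2023.

\end{thebibliography}

\end{document}
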